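\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\title{Near-Tight Bounds for Optimising the PJR$^+$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PJR$^+$ threshold of a committee measures how far the group size in the
axiom can be reduced before the committee fails it. The threshold of a given
committee can be computed by mincuts. We determine, up to a factor of
$k^\varepsilon$, how well it can be \emph{optimised} over committees of size
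$k$. Approval voting is within a factor $2k$ of the optimum. For every fixed
$\varepsilon>0$, however, it is NP-hard to distinguish optimal threshold at most
$k^{-1+\varepsilon}$ from optimal threshold at least $1-\varepsilon$, although
a threshold below $1$ is always attainable in polynomial time. We then allow
extra seats, keeping the entitlements of groups as they are for $k$ seats.
With $tk$ seats, rounding a system of flows gives ratio $\Oh(ke^{-t}+\log m)$,
where $m$ is the number of candidates. For polynomially many candidates and
$t=\gamma\ln k$ with fixed $0<\gamma<1$, this is $\Oh(k^{1-\gamma})$, and the
exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The mincut
formulation also gives a logarithmic approximation for the cheapest candidate
set, of any size, that satisfies PJR$^+$ exactly. For EJR$^+$ the same problem
has no polylogarithmic approximation unless $\mathrm P=\mathrm{NP}$.
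\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters choose $k$ of $m$
candidates. Proportional justified representation (PJR) \cite{pjr} and its
strengthening PJR$^+$ \cite{azizlee,brillpeters} offer a group one seat for
every $n/k$ of its members. Under PJR$^+$, any $\ell n/k$ voters who agree on an
unelected candidate must between them approve $\ell$ winners. The quota $n/k$
is designed for the worst case. A particular election may admit committees that
represent far smaller groups, and the axiom does not distinguish these
committees from those that barely pass.

Multiplying the quota by a parameter $\alpha$ turns the axiom into a measure.
Bardal et al.~\cite{bardal} take this approach to compare outcomes of ordinal
elections. Springham~\cite{springham} defines the \emph{PJR$^+$ threshold}
$\tau(W)$ of a committee $W$, the largest $\alpha$ at which $W$ fails
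$\alpha$-PJR$^+$, and computes it by mincuts. Once a measure can be evaluated,
one would like to elect the committee that is best under it. We ask how close
an efficient rule can come to the optimal threshold $\tau^*$.

Efficient rules satisfying PJR$^+$ guarantee $\tau(W)<1$ \cite{brillpeters}.
This is almost best possible in the worst case, since $k+1$ equal parties with
one candidate each force $\tau^*=k/(k+1)$. Work on the corresponding Droop quota
$n/(k+1)$ establishes which stronger axioms can be met at that boundary, and at
what computational cost \cite{caseyelkind,core,neohteh}. Such guarantees do not
improve on elections with small $\tau^*$. Cevallos and Stewart~\cite{cevallos}
give constant-factor approximations for maximin support, another objective
defined through flows, but it measures the backing of the winners rather than
the claims of unrepresented groups.

We show that the worst-case guarantee cannot be beaten by any constant factor,
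even on elections whose optimum is smaller by a factor of almost $k$. The
change occurs at $\tau^*=k^{-1+o(1)}$. Below $1/(2k)$, simply electing the
$k$ most approved candidates already gives a threshold below $1$. Thus approval
voting, which satisfies no proportionality axiom of this kind, has essentially
the best approximation ratio available in polynomial time.

This leads us to ask how many extra seats compensate for limited computation.
We call a candidate set of arbitrary size a \emph{slate}, and evaluate it with
the original value of $k$, which fixes both the quota and the largest possible
claim. A constant factor more seats does not change the exponent of the ratio.
Each further $k$ seats buys a factor $e$, and this rate is optimal on the
polynomial scale.

\begin{theorem}[Approximability of the threshold]
\label{thm:main}
Fix $\varepsilon>0$ and $0<\gamma<1$.
\begin{enumerate}
\item[(a)] Given a rational $t\geq1$, a deterministic polynomial-time algorithm
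finds a slate $W$ with $|W|\leq tk$ and
$\tau(W)\leq\Oh(ke^{-t}+\log m)\,\tau^*$. For $t=1$, approval voting gives
$\tau(W)\leq2k\tau^*$.
\item[(b)] It is NP-hard to distinguish $\tau^*\leq k^{-1+\varepsilon}$ from
$\tau^*\geq1-\varepsilon$.
\item[(c)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time
algorithm, even a randomised one, finds for all sufficiently large $k$ a slate
$W$ with $|W|\leq\gamma k\ln k$ and
$\tau(W)\leq k^{1-\gamma-\varepsilon}\tau^*$.
\end{enumerate}
Parts (b) and (c) hold already for elections with $m\leq2k^2$.
\end{theorem}

The exponents in (a) and (c) agree whenever $\log m=k^{o(1)}$. We do not know
whether the term $\log m$ is needed.

Slates also arise when one minimises size or cost subject to proportionality.
Elkind et al.~\cite{elkind} give a logarithmic approximation for the smallest
slate satisfying justified representation, which has only claims to one seat.
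For the stronger axiom EJR$^+$, Jiang and Goel~\cite{jianggoel} optimise cost
after doubling the required group size. We show that PJR$^+$ needs no such
relaxation, whereas EJR$^+$ needs some.

The general tools we use are established ones. The upper bounds use the cut
graph of \cite{springham}, pessimistic estimators \cite{raghavan}, and
submodular covering \cite{wolsey}, which is a standard route to covering with
hard capacities \cite{chuzhoynaor}. The lower bound starts from the
label-cover reductions for set cover of Feige~\cite{feige} and
Moshkovitz~\cite{moshkovitz}. What has to be added is control of the
\emph{unelected} candidates, since each of them creates constraints of its own.

We prove the following results:
\begin{itemize}
\item Section~\ref{sec:upper} gives the algorithms of Theorem~\ref{thm:main},
and Section~\ref{sec:lower} gives its lower bounds.
\item For $\alpha\geq1$ and nonnegative costs, Section~\ref{sec:cost}
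approximates the cheapest $\alpha$-PJR$^+$ slate within $1+\ln(mnk)$. It also
reaches threshold $2\tau^*$ with $\Oh(k\log(mn))$ seats.
\item Section~\ref{sec:ejr} separates PJR$^+$ from EJR$^+$ in both directions.
Minimum-cost EJR$^+$ is NP-hard to approximate within any polylogarithmic
factor. On the other hand, EJR$^+$ can be verified in linear time, while
PJR$^+$ needs almost quadratic time under the strong exponential time
hypothesis (SETH), on elections with few voters.
\end{itemize}

\section{Preliminaries}

Write $[d]=\{1,\ldots,d\}$ and $(x)_+=\max\{x,0\}$.

\begin{definition}[Elections and slates]
An election has voters $N=[n]$, a set $C$ of $m$ candidates, ballots
$A_i\subseteq C$, and an integer $k$ with $1<k<m$. The supporters of $c\in C$
are $N_c=\{i:c\in A_i\}$. A \emph{slate} is any set $W\subseteq C$, and a
\emph{committee} is a slate of size $k$. The representation of $N'\subseteq N$
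is $r_W(N')=|W\cap\bigcup_{i\in N'}A_i|$.
\end{definition}

\begin{definition}[$\alpha$-PJR$^+$ and the threshold]
A slate $W$ \emph{fails $\alpha$-PJR$^+$} if there are $c\notin W$,
$N'\subseteq N_c$ and $\ell\in[k]$ with $|N'|\geq\alpha\ell n/k$ and
$r_W(N')<\ell$. Put
\[
 q(W)=\max_{\substack{c\notin W,\ N'\subseteq N_c\\ r_W(N')<k}}
 \frac{|N'|}{r_W(N')+1},
 \qquad \tau(W)=\frac kn\,q(W),
\]
with $q(C)=0$. Let $q^*$ and $\tau^*$ be the minima of $q$ and $\tau$ over
committees.
\end{definition}

For committees these are the definitions of \cite{springham}. A slate fails
$\alpha$-PJR$^+$ precisely for $0<\alpha\leq\tau(W)$.

For $U\subseteq N$ and positive integers $j,h$, the \emph{cut graph} has an edge
of capacity $h$ from the source to each $i\in U$, an edge of capacity $h$ from
$i$ to each member of $A_i\cap W$, and an edge of capacity $j$ from each member
of $W$ to the sink. Let $M_W(U;j,h)$ be its mincut value. The proof of the
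following formula does not depend on the size of $W$.

\begin{proposition}[Cut value \cite{springham}]
\label{prop:cut}
$M_W(U;j,h)=\min_{N'\subseteq U}\bigl(h|U\setminus N'|+j\,r_W(N')\bigr)$.
\end{proposition}

\begin{definition}[Covering a voter set]
A slate $W$ \emph{$\lambda$-covers} $U\subseteq N$ if
$|N'|\leq\lambda(r_W(N')+1)$ for every $N'\subseteq U$.
\end{definition}

For $\lambda=j/h$, this says that $M_W(U;j,h)\geq h|U|-j$. Dividing a maximum
flow by $h$ then gives a fractional assignment of the voters in $U$ to approved
members of $W$. Each member receives at most $\lambda$, and a total of at most
$\lambda$ remains unassigned.

\section{Approximating the optimal threshold}
\label{sec:upper}

This section proves Theorem~\ref{thm:main}(a). We first use the approval-voting
committee to reduce the threshold to covering at most $mk$ small voter sets. We
then join their flow networks in one linear program and round its solution.

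\subsection{Approval voting}

Let $K$ consist of $k$ candidates with the most supporters, with ties broken
arbitrarily, and let $W^*$ be an optimal committee. For a pair
$p=(c,w)\in(C\setminus K)\times K$, write $U_p=N_c\setminus N_w$. As in the
verifier of \cite{springham}, removing $N_w$ accounts for the restriction
$r_W(N')<k$.

\begin{lemma}[Anchoring]
\label{lem:anchor}
\leavevmode
\begin{enumerate}
\item[(i)] $|U_p|\leq2kq^*$ for every pair $p$.
\item[(ii)] If $p=(c,w)$ and $c\notin W^*$, then $W^*$ $2q^*$-covers $U_p$.
\item[(iii)] If $W\supseteq K$ and $W$ $\lambda$-covers $U_p$ for every
$p=(c,w)$ with $c\notin W$, then $q(W)\leq\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta(a,b)=|N_a\setminus N_b|$. This satisfies the triangle inequality,
and $\Delta(a,b)\leq\Delta(b,a)$ when $|N_a|\leq|N_b|$. We claim that
$\Delta(a,b)\leq kq^*$ in each of the cases
\[
 a\notin W^*,\ b\in W^*
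 \qquad\text{and}\qquad
 a\in W^*\setminus K,\ b\in K\setminus W^*.
\]
In the first case, the group $N_a\setminus N_b$ has representation at most
$k-1$ in $W^*$, so the definition of $q^*$ applies. In the second case,
$\Delta(a,b)\leq\Delta(b,a)$, and the first case bounds the right side.

This proves (i) when exactly one of $c,w$ lies in $W^*$. Suppose that both or
neither do. Then $K\neq W^*$, because $c\notin K$ and $w\in K$. If both do,
choose $a\in K\setminus W^*$, and if neither does, choose
$a\in W^*\setminus K$. In either event,
$\Delta(c,w)\leq\Delta(c,a)+\Delta(a,w)\leq2kq^*$.

For (ii), take $N'\subseteq U_p$. If $r_{W^*}(N')<k$, use the definition of
$q^*$. Otherwise (i) gives $|N'|\leq2q^*r_{W^*}(N')$.

For (iii), a group $N'\subseteq N_c$ with $c\notin W$ and $r_W(N')<k$ contains
no supporter of some $w\in K$. It therefore lies in $U_{(c,w)}$.
\end{proof}

Every slate $\lambda$-covers a set of at most $\lambda$ voters, so (i) and (iii)
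give the bound for $t=1$.

\begin{corollary}[Approval voting]
\label{cor:av}
$\tau(K)\leq2k\tau^*$.
\end{corollary}

\subsection{The flow relaxation}

For $\lambda>0$, the program $\mathrm{LP}(\lambda)$ has variables
$x_d\in[0,1]$ for $d\in C$, with $\sum_dx_d\leq k$. For each pair $p=(c,w)$ it
also has nonnegative variables $f^p_{id}$ and $o^p_i$, for $i\in U_p$ and
$d\in C$, with $f^p_{id}=0$ unless $d\in A_i$. These are the assigned and
unassigned parts of voter $i$. The constraints are
\begin{equation}
\label{eq:lp}
 o^p_i+\sum_df^p_{id}=1-x_c,\qquad
 f^p_{id}\leq x_d,\qquad
 \sum_if^p_{id}\leq\lambda x_d,\qquad
 \sum_io^p_i\leq\lambda .
\end{equation}

If $\tau(K)=0$, then $K$ is optimal. Otherwise $q^*>0$ by
Corollary~\ref{cor:av}, so $2q^*$ belongs to
$\Lambda=\{2j/h:j\in[n],\,h\in[k]\}$. The program $\mathrm{LP}(2q^*)$ is
feasible with $x$ the indicator vector of $W^*$. Indeed, pairs with
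$c\in W^*$ use zero flow, and the other pairs use the assignments supplied by
Lemma~\ref{lem:anchor}(ii). Let $\lambda$ be the least member of $\Lambda$ for
which the program is feasible and every $|U_p|$ is at most $k\lambda$. Then
\begin{equation}
\label{eq:lambda}
 \lambda\leq2q^*.
\end{equation}
Fix a solution for this $\lambda$.

\subsection{Rounding the flows}

Assume $t\geq5$, and set
\[
 s=t-1,\qquad F=\{d:x_d\geq1/s\},\qquad X=\sum_{d\notin F}x_d,\qquad
 J=\lfloor sX\rfloor .
\]
We elect $K\cup F\cup S$ for a set $S\subseteq C\setminus F$ of size at most
$J$. This uses at most $k+s\sum_{d\in F}x_d+sX\leq tk$ seats. From now on we
consider only pairs $p=(c,w)$ with $c\notin F$.

Call $i\in U_p$ \emph{unsettled} for $p$ if
$o^p_i+\sum_{d\in F}f^p_{id}<1/s$. For $d\notin F$, let
$g^p_{id}=f^p_{id}/x_d$, with value $0$ if $x_d=0$. By \eqref{eq:lp},
\begin{equation}
\label{eq:g}
 0\leq g^p_{id}\leq1,\qquad \sum_ig^p_{id}\leq\lambda,\qquad
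 \sum_{d\notin F}x_dg^p_{id}\geq1-\frac2s\quad\text{for unsettled $i$}.
\end{equation}
The demand that $S$ leaves unmet, in units of $\lambda$, is
\[
 Y_p(S)=\frac1\lambda\sum_{i\text{ unsettled for }p}
 \Bigl(1-\sum_{d\in S}g^p_{id}\Bigr)_+ .
\]
By the choice of $\lambda$, we have $Y_p(\emptyset)\leq k$.

\begin{lemma}[Unmet demand]
\label{lem:unmet}
The slate $W=K\cup F\cup S$ $\lambda(s+Y_p(S))$-covers $U_p$.
\end{lemma}

\begin{proof}
Let $y_i=(1-\sum_{d\in S}g^p_{id})_+$ for unsettled $i$, and $y_i=0$ otherwise.
Every $i\in U_p$ satisfies
\[
 1\leq s\Bigl(o^p_i+\sum_{d\in F}f^p_{id}\Bigr)+\sum_{d\in S}g^p_{id}+y_i .
\]
Sum this over $N'\subseteq U_p$. A candidate in $F\cup S$ contributes only if a
voter in $N'$ approves it, and it then contributes at most $s\lambda$. Hence
$|N'|\leq s\lambda(r_W(N')+1)+\lambda Y_p(S)$.
\end{proof}

We must make all the $Y_p$ small at once. Bounding their sum would multiply the
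error by the number of pairs. An exponential potential whose parameter changes
at each step makes the loss additive and logarithmic.

If no voter is unsettled for any pair, take $S=\emptyset$. Otherwise
$X\geq1-2/s$ by \eqref{eq:g}, so $\kappa=(1-3/s)/X$ lies in $(0,1)$. Define
positive numbers $\theta_j$ and potentials $\Phi_j$ by
\[
 \theta_0=1,\qquad
 \theta_{j+1}=\theta_j-\frac{\kappa\theta_j}{1+\theta_j},\qquad
 \Phi_j(S)=\sum_p\exp\bigl(\theta_jY_p(S)\bigr).
\]

\begin{lemma}[One rounding step]
\label{lem:step}
For every $S\subseteq C\setminus F$ and $j\geq0$, some $d\notin F$ satisfies
$\Phi_j(S\cup\{d\})\leq\Phi_{j+1}(S)$. Moreover, $\theta_J\leq e^{6-t}$.
\end{lemma}

\begin{proof}
Draw $d\notin F$ with probability $x_d/X$. Fix $p$, and let
$Z=Y_p(S)-Y_p(S\cup\{d\})$. By \eqref{eq:g}, $0\leq Z\leq1$.

Consider an unsettled voter with unmet demand $y_i>0$. Then
$\sum_{d\in S}g^p_{id}<1$, and so $\sum_{d\in S}x_dg^p_{id}\leq1/s$. Adding
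$d\notin S$ reduces her demand by $\min\{g^p_{id},y_i\}\geq g^p_{id}y_i$. By
\eqref{eq:g}, the expected reduction is at least $(1-3/s)y_i/X$. Thus
$\E Z\geq\kappa Y_p(S)$.

For $\theta>0$, convexity gives
$e^{-\theta Z}\leq1-(1-e^{-\theta})Z\leq1-\theta Z/(1+\theta)$. Therefore
\[
 \E\exp\bigl(\theta_jY_p(S\cup\{d\})\bigr)
 \leq e^{\theta_jY_p(S)}\Bigl(1-\frac{\kappa\theta_j}{1+\theta_j}Y_p(S)\Bigr)
 \leq e^{\theta_{j+1}Y_p(S)} .
\]
Summing over $p$ proves the first claim.

The function $\psi(\theta)=\theta+\ln\theta$ is concave, with derivative
$(1+\theta)/\theta$. Hence $\psi(\theta_{j+1})\leq\psi(\theta_j)-\kappa$, and
$\ln\theta_J\leq1-\kappa J$. Finally,
$\kappa J\geq\kappa(sX-1)\geq s-4=t-5$.
\end{proof}

\begin{algorithm}[t]
\caption{Find a slate with a small threshold}
\label{alg:round}
\KwIn{An election and a rational $t\geq1$.}
\KwOut{A slate of at most $tk$ candidates.}
$K\gets$ the $k$ most approved candidates, $t\gets\min\{t,\lceil\ln k\rceil\}$\;
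\lIf{$t<5$ or $\tau(K)=0$}{\Return{$K$}}
Find $\lambda$ and a solution of $\mathrm{LP}(\lambda)$, and form $F$ and $J$\;
$S\gets\emptyset$\;
\If{some voter is unsettled for some pair}{
 \For{$j=J-1,\ldots,0$}{
  Add to $S$ a candidate $d\notin F$ minimising $\Phi_j(S\cup\{d\})$\;
 }
}
\Return{$K\cup F\cup S$}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg:round}. If its first line reduces $t$, the new value has
$ke^{-t}\leq1$, so it suffices to prove the bound for the new value. For $t<5$,
use Corollary~\ref{cor:av}. If no voter is unsettled, every $Y_p$ is zero.
Otherwise Lemma~\ref{lem:step} gives
\[
 \sum_pe^{Y_p(S)}=\Phi_0(S)\leq\Phi_J(\emptyset)\leq mk\exp(ke^{6-t}).
\]
By Lemmas~\ref{lem:unmet} and~\ref{lem:anchor}(iii) and \eqref{eq:lambda}, the
output $W$ satisfies
\[
 q(W)\leq2\bigl(t+ke^{6-t}+\ln(mk)\bigr)q^*=\Oh(ke^{-t}+\log m)\,q^* .
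\]
The algorithm solves at most $nk$ linear programs of polynomial size.
Evaluating each potential within a factor $1+1/J$ needs only polynomial
precision, and adds $\Oh(1)$ to the bound on $Y_p(S)$.
\end{proof}

\section{Hardness of optimising the threshold}
\label{sec:lower}

We now prove parts (b) and (c) of Theorem~\ref{thm:main} with one construction.
We begin with a covering instance and split every set into many candidates.
A perfect cover then spreads the supporters of each loser over many winners,
which makes its threshold very small. We also divide the voters into blocks,
each with its own party. The uncovered voters of a block can claim seats from
that party, and electing its members uses up seats at the ordinary quota.

\subsection{The construction}

A \emph{label-cover instance} is a bipartite multigraph with $M$ edges and no
isolated vertices, an alphabet $\Sigma$, and a possibly partial map
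$\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$, where $u$ is the left endpoint.
A labelling $(a_u)$ of the vertices satisfies $e$ if $\pi_e(a_u)=a_v$. The
\emph{value} is the largest fraction of edges satisfied by a labelling. By
duplicating all edges, we may assume $|\Sigma|\leq M$.

\begin{theorem}[Label cover]
\label{thm:lc}
It is NP-hard to distinguish value $1$ from value at most $\delta$ in each of
the following cases:
\begin{enumerate}
\item[(i)] $\delta>0$ is any constant, $|\Sigma|$ depends only on $\delta$, and
the graph is regular on each side \cite{almss,raz};
\item[(ii)] $\delta=(\log M)^{-D}$, for any constant $D$ \cite{dinursteurer}.
\end{enumerate}
\end{theorem}

Fix a constant $0<\eta\leq1/10$ and assume throughout that $M$ is sufficiently
large. Put
\[
 H=2+\lceil2/\eta\rceil,\qquad B=M^{\lceil1/\eta\rceil},\qquad k=BM .
\]
Then $2/B\leq k^{-1+\eta}$. There is a \emph{label candidate} $(u,a,\iota)$ for
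each left vertex $u$, label $a\in\Sigma$ and index $\iota\in[B\deg u]$. There
are also $B$ \emph{parties} of $k$ further candidates each. Hence
$m=k|\Sigma|+kB\leq2k^2$.

A random ballot is generated as follows.
\begin{enumerate}
\item Choose a right vertex $v$ with probability $\deg v/M$, and independent
uniform edges $e_1,\ldots,e_H$ at $v$. Write $u_l$ for the left endpoint of
$e_l$.
\item Choose a uniformly random function $z:\Sigma\to[H]$.
\item For each $l\in[H]$ and $a\in\Sigma$, choose an independent uniform index
$\iota_{l,a}\in[B\deg u_l]$. Approve $(u_l,a,\iota_{l,a})$ if $\pi_{e_l}(a)$ is
defined and $z(\pi_{e_l}(a))=l$.
\item Choose one party uniformly and approve all its candidates.
\end{enumerate}
Each $e_l$ is a uniformly distributed edge. A fixed label candidate at $u$ is
therefore approved with probability at most
\begin{equation}
\label{eq:single}
 H\cdot\frac{\deg u}{M}\cdot\frac1H\cdot\frac1{B\deg u}=\frac1k .
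\end{equation}

Call a profile of such ballots \emph{faithful} if each of the following events
has frequency within $k^{-3}$ of its probability: approving two given
candidates, choosing a given party, and approving no member of a given set of
label candidates. There are $2^{\Oh(k^2)}$ events. By Hoeffding's inequality,
$n=k^9$ independent ballots form a faithful profile with probability $1-o(1)$.

For the instances in Theorem~\ref{thm:lc}(i), no sampling is needed. The choices
in steps 1--4 are then uniform on a space of polynomial size, and taking one
voter for each outcome gives a faithful profile deterministically.

\subsection{Completeness and soundness}

\begin{lemma}[Completeness]
\label{lem:complete}
If the label-cover instance has value $1$ and the profile is faithful, then
$\tau^*\leq2/B$.
\end{lemma}

\begin{proof}
Let $(a_u)$ satisfy every edge, and let $W^*$ contain all label candidates
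$(u,a_u,\iota)$. Its size is $\sum_uB\deg u=k$. Since
$\pi_{e_l}(a_{u_l})=a_v$ for every $l$, each ballot contains exactly one member
of $W^*$, namely the one generated at $l=z(a_v)$.

Fix $c\notin W^*$ and $w\in W^*$. We claim that both are approved with
probability at most $1/(kB)$. If $c$ is a party candidate, this follows from
\eqref{eq:single} and the independence of step 4. If $c$ is a label candidate,
reveal every choice except the index of the approved member of $W^*$. This
determines whether $c$ is approved, and the remaining index is uniform on at
least $B$ values. The claim again follows from \eqref{eq:single}.

Faithfulness gives $|N_c\cap N_w|\leq2n/(kB)$. Partitioning any
$N'\subseteq N_c$ by approved winner, we obtain
$|N'|\leq2n\,r_{W^*}(N')/(kB)$. Hence $\tau(W^*)\leq2/B$.
\end{proof}

For $1\leq t\leq\ln k$, define
\[
 T=2Ht,\qquad \delta_t=\frac{\eta}{4H^2T^2},\qquad
 \rho_t=\frac\eta4\,e^{-(1+\eta)^2t}.
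\]

\begin{lemma}[Uncovered voters]
\label{lem:uncovered}
Suppose the label-cover instance has value at most $\delta_t$. If $Q$ is a set
of $\sigma k\leq tk$ label candidates, then a random ballot avoids $Q$ with
probability at least $\max\{1-\sigma,\rho_t\}$.
\end{lemma}

\begin{proof}
The bound $1-\sigma$ follows from \eqref{eq:single}. For the other bound, let
$x_{u,a}$ be the fraction of indices $\iota$ with $(u,a,\iota)\in Q$, and put
$\mu_u=\sum_ax_{u,a}$. Then $\E\mu_{u_l}=\sigma\leq t$. By Markov's inequality,
the event
\[
 G:\qquad \frac1H\sum_{l=1}^H\mu_{u_l}\leq(1+\eta)t
\]
has probability at least $\eta/2$. On $G$, every $\mu_{u_l}$ is at most $T$.

For $e=(u,v)$ and $b\in\Sigma$, let
\[
 y_{e,b}=1-\prod_{a:\pi_e(a)=b}(1-x_{u,a})
 \leq\min\Bigl\{1,\sum_{a:\pi_e(a)=b}x_{u,a}\Bigr\}.
\]
Put $R_b=\sum_ly_{e_l,b}$ and
$Z=\sum_{l\neq l'}\sum_by_{e_l,b}\,y_{e_{l'},b}$. The values $z(b)$ and the
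indices are independent. Conditioned on $e_1,\ldots,e_H$, the ballot therefore
avoids $Q$ with probability
\begin{equation}
\label{eq:avoid}
 \prod_{b\in\Sigma}(1-R_b/H).
\end{equation}

To bound $Z$, label the graph at random. For each left vertex $u$ fix a
distribution on $\Sigma$ which, if $\mu_u\leq T$, gives each $a$ probability at
least $x_{u,a}/T$. Label $u$ from this distribution. For a right vertex $v$,
choose a uniform edge $e'=(u',v)$, draw a fresh label from the distribution of
$u'$, and give $v$ its image under $\pi_{e'}$, or any label if the image is
undefined. The expected fraction of satisfied edges is at least
\[
 T^{-2}\,\E\Bigl[\mathbf 1\{\mu_{u_1},\mu_{u_2}\leq T\}
 \sum_by_{e_1,b}\,y_{e_2,b}\Bigr],
\]
and it is at most $\delta_t$. Thus
$\E[\mathbf 1_GZ]\leq H^2T^2\delta_t=\eta/4$. With probability at least
$\eta/4$, both $G$ and $Z\leq1$ hold.

In that event, $R_b^2\leq R_b+Z\leq R_b+1$, so $R_b\leq2$ for every $b$. The
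choice of $H$ gives
\[
 \ln(1-R_b/H)\geq-\frac{R_b/H}{1-2/H}\geq-(1+\eta)R_b/H .
\]
Also $\sum_bR_b\leq\sum_l\mu_{u_l}\leq(1+\eta)tH$. Hence \eqref{eq:avoid} is at
least $e^{-(1+\eta)^2t}$.
\end{proof}

For a slate $W$ and a party $P$, let $V_P$ be the voters who approve $P$ and no
label candidate in $W$. If $V_P$ is nonempty, its representation is $|W\cap P|$.
Define
\[
 \widehat\tau(W)=\max_{P\not\subseteq W}\frac{k|V_P|}{n(|W\cap P|+1)},
\]
with an empty maximum equal to $0$. Then $\widehat\tau(W)\leq\tau(W)$, and
$\widehat\tau(W)$ is computable in polynomial time for slates of any size.

\begin{lemma}[Soundness]
\label{lem:sound}
Suppose the label-cover instance has value at most $\delta_t$ and the profile is
faithful. Let $|W|\leq tk$ and $\alpha=\max\{\widehat\tau(W),2/B\}$. Then, for
some $\sigma\in[0,t]$,
\begin{equation}
\label{eq:sound}
 \alpha\geq(1-\eta)\,\frac{\max\{1-\sigma,\rho_t\}}{t-\sigma+1/M}.
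\end{equation}
\end{lemma}

\begin{proof}
Let $W$ contain $\sigma k$ label candidates. Since $t\leq\ln k$, we have
$k^{-3}\leq\eta\rho_t$. Lemma~\ref{lem:uncovered} and faithfulness give
\[
 \sum_P|V_P|\geq(1-\eta)\max\{1-\sigma,\rho_t\}\,n .
\]
On the other hand, every party satisfies $|V_P|\leq(\alpha n/k)(|W\cap P|+1)$.
For $P\not\subseteq W$, this is the definition of $\widehat\tau$. For
$P\subseteq W$, faithfulness gives $|V_P|\leq2n/B\leq\alpha n$. Summing over the
$B=k/M$ parties gives $\sum_P|V_P|\leq\alpha n(t-\sigma+1/M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eta\leq\varepsilon/2$ and $t=1$. Then $\delta_1$ and $\rho_1$ are
constants, so we can use Theorem~\ref{thm:lc}(i) and the deterministic profile.
Value $1$ gives $\tau^*\leq2/B\leq k^{-1+\varepsilon}$. If the value is at most
$\delta_1$, then for every committee the fraction in \eqref{eq:sound} is at
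least $\rho_1/(\rho_1+1/M)\geq1-\eta$. Hence $\alpha\geq1-2\eta>2/B$, and
$\tau(W)\geq\widehat\tau(W)=\alpha\geq1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $5\eta<\min\{\varepsilon,1-\gamma\}$ and $t=\gamma\ln k$. Since
$\delta_t=\Omega((\log M)^{-2})$, we can use Theorem~\ref{thm:lc}(ii) with
$D=3$. Sample the profile, run the supposed algorithm, and compute
$\widehat\tau(W)$ for its output $W$. Assume that the profile is faithful and
that the algorithm succeeds.

If the value is $1$, Lemma~\ref{lem:complete} gives
\[
 \widehat\tau(W)\leq k^{1-\gamma-\varepsilon}k^{-1+\eta}<k^{-\gamma-4\eta}.
\]
If the value is at most $\delta_t$, then
$\rho_t\geq(\eta/4)k^{-\gamma-3\eta}$, and \eqref{eq:sound} gives
\[
 \alpha\geq\frac{(1-\eta)\rho_t}{t+1}\geq k^{-\gamma-4\eta}>\frac2B .
\]
Thus $\widehat\tau(W)\geq k^{-\gamma-4\eta}$. We have distinguished the two
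cases in randomised polynomial time with bounded error.
\end{proof}

\begin{remark}[Ordinary PJR]
The voters in $V_P$ commonly approve $k$ candidates. The violations found in
Lemma~\ref{lem:sound} are therefore violations of PJR at the same scaled quota.
Weakening the requirement on the output from PJR$^+$ to PJR does not avoid
either lower bound.
\end{remark}

\section{Minimum-cost slates}
\label{sec:cost}

The verifier of \cite{springham} fixes the winners and minimises over groups.
In this section we regard its mincut value as a function of the winners. That
function is submodular, a classical property of flows with several sinks
\cite{megiddo}, so PJR$^+$ is a submodular covering constraint. Candidates have
nonnegative rational costs, and the cost of a slate is their sum.

\begin{lemma}[Greedy covering]
\label{lem:cover}
Let $j,h$ be positive integers. Given $L$ triples $(c,U,D)$ with $c\in C$,
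$U\subseteq N$ and an integer $D\leq h|U|$, call $W$ feasible if each triple has
$c\in W$ or $M_W(U;j,h)\geq D$. A feasible slate of cost at most $1+\ln(Lhn)$
times the minimum can be found in polynomial time.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:cut}, $W\mapsto M_W(U;j,h)$ is nondecreasing and
vanishes at $\emptyset$. To see that it is submodular, let $N_1,N_2$ be
minimising groups for $W_1,W_2$. Checking each candidate separately gives
\[
 r_{W_1\cup W_2}(N_1\cap N_2)+r_{W_1\cap W_2}(N_1\cup N_2)
 \leq r_{W_1}(N_1)+r_{W_2}(N_2),
\]
and the term $h|U\setminus N'|$ is modular.

Discard the triples with $D\leq0$, and define
\[
 \varphi(W)=\sum_{(c,U,D)}\min\bigl\{D,\ M_W(U;j,h)+D\,\mathbf 1\{c\in W\}\bigr\}.
\]
This function is integer-valued, nondecreasing and submodular, with
$\varphi(\emptyset)=0$. A slate is feasible exactly when
$\varphi(W)=\varphi(C)$. For any such nonzero function, repeatedly choosing an
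element of least cost per unit of gain reaches $\varphi(C)$ within a factor
$1+\ln\max_d\varphi(\{d\})$ of the minimum cost \cite{wolsey}. Here
$\varphi(C)\leq Lhn$.
\end{proof}

\begin{theorem}[Optimisation by covering]
\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(a)] For rational $\alpha\geq1$, one can find in polynomial time an
$\alpha$-PJR$^+$ slate whose cost is at most $1+\ln(mnk)$ times that of the
cheapest $\alpha$-PJR$^+$ slate.
\item[(b)] One can find in polynomial time a slate $W$ with
$|W|\leq(2+\ln(mnk^2))k$ and $\tau(W)\leq2\tau^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), every positive threshold has the form $jk/(nh)$ with $j\in[n]$ and
$h\in[k]$. We may therefore round $\alpha$ up to the next such value. If there
is none, the empty slate suffices. Since $j/h\geq n/k$, any group with
$|N'|\geq(j/h)(r_W(N')+1)$ automatically has $r_W(N')<k$. By
Proposition~\ref{prop:cut}, the axiom is feasibility for the $m$ triples
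$(c,N_c,h|N_c|-j+1)$. Apply Lemma~\ref{lem:cover}.

For (b), return $K$ if $\tau(K)=0$. Otherwise, for each
$\lambda=2j/h\in\Lambda$, apply Lemma~\ref{lem:cover} with unit costs,
capacities $2j$ and $h$, and the triples $(c,U_p,h|U_p|-2j)$ for all pairs
$p=(c,w)$. At $\lambda=2q^*$, Lemma~\ref{lem:anchor}(ii) makes $W^*$ feasible,
so the output has size at most $(1+\ln(mnk^2))k$. Take the least $\lambda$ whose
output meets this bound, add $K$, and use Lemma~\ref{lem:anchor}(iii).
\end{proof}

The factor in (a) is optimal up to a constant unless $\mathrm P=\mathrm{NP}$.
Given a set-cover instance with $k$ elements, create for each element $k+1$
voters who approve a prohibitively expensive candidate of their own. One of
these voters also approves a unit-cost candidate for each set containing the
element. The quota is $k+1$, and a set candidate has at most $k$ supporters.
The PJR$^+$ slates without expensive candidates are therefore exactly the set
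covers, and the logarithmic hardness of \cite{dinursteurer} applies.

\subsection{Comparison with EJR$^+$}
\label{sec:ejr}

A slate fails EJR$^+$ \cite{brillpeters} if, for some $\ell\in[k]$, an unelected
candidate has at least $\ell n/k$ supporters who each approve fewer than $\ell$
members of the slate. This condition looks simpler than PJR$^+$, but it can
require several candidates to be elected together.

\begin{proposition}[Cost of EJR$^+$]
For every constant $D$, it is NP-hard to approximate the minimum cost of an
EJR$^+$ slate within $(\log(mn))^D$.
\end{proposition}

\begin{proof}
Take an instance from Theorem~\ref{thm:lc}(ii) with soundness $\delta$, and put
$Q=M|\Sigma|+1$. Create a candidate $(u,a)$ of cost $\deg u$ for each vertex $u$
on either side and each label $a$. Add two free candidates $f_1,f_2$, a
candidate $c_e$ of cost $M^2$ for each edge, and enough unapproved candidates
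that $m>3M$.

Each edge $e=(u,v)$ has $3Q$ voters, all approving $c_e$ and $f_1$. For each $a$
in the domain of $\pi_e$, a separate one of them also approves $(u,a)$ and
$(v,\pi_e(a))$. The others also approve $f_2$. Set $k=3M$, so that $n/k=Q$. A
label candidate has fewer than $Q$ supporters and cannot witness a violation.

A labelling of value $1$, together with $f_1$ and $f_2$, costs $2M$ and
satisfies EJR$^+$. Indeed, all $3Q$ supporters of $c_e$ approve a member of this
slate, at most $|\Sigma|$ approve only one, and one approves three.

Conversely, let an EJR$^+$ slate cost $\beta M<M^2$. It contains no $c_e$, so
each edge has a voter who approves three of its members. Thus it contains a
satisfying pair of labels for every edge. At least half of the edges have at
most $2\beta$ selected labels on their two endpoints together. Choosing a
uniform selected label at each vertex satisfies each of those edges with
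probability at least $\beta^{-2}$. Value at most $\delta$ therefore forces
$\beta\geq(2\delta)^{-1/2}$, which can be made larger than any fixed power of
$\log(mn)$.
\end{proof}

For verification the comparison is reversed. To check EJR$^+$, bucket-sort the
voters by $u_i=|A_i\cap W|$. For each loser, scan its supporters in this order,
and test whether the $j$th of them has $u_i<k$ and $j\geq(u_i+1)n/k$. This takes
$\Oh(mn)$ time. The $\Oh(m(nk)^{1+o(1)})$ bound of \cite{springham} for PJR$^+$
can be quadratic in $mn$, and in the worst case this is unavoidable.

\begin{proposition}[Verification lower bound]
Assuming SETH, PJR$^+$ cannot be verified for a given committee in
$\Oh((mn)^{2-\varepsilon})$ time for any $\varepsilon>0$, even when $n$ is
polylogarithmic in $m$.
\end{proposition}

\begin{proof}
Let $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$ each contain $p$ vectors, with
$d=\lceil\log^2p\rceil$. Under SETH, deciding whether some $x\in\mathcal X$ and
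$y\in\mathcal Y$ are orthogonal requires $p^{2-o(1)}$ time \cite{williams}.

The voters are $[d]\times\{0,1\}$. Each $x$ gives a loser approved by the $d$
voters $(j,x_j)$. Each $y$ gives a winner approved by the voters $(j,1)$ with
$y_j=1$. Add $(d-1)p$ winners approved by everyone and $dp$ winners approved by
nobody. Then $k=2dp$ and $n/k=1/p$, so a group $N'$ can claim $p|N'|$ seats.

The unanimous winners satisfy every group of fewer than $d$ voters. The full
group of supporters of $x$ claims $dp$ seats and has representation
$(d-1)p+|\{y:x\cdot y>0\}|$. Hence PJR$^+$ fails exactly when there is an
orthogonal pair. Finally, $mn=\Oh(d^2p)$.
\end{proof}

\section{Conclusion}

The PJR$^+$ threshold is easy to evaluate and very hard to optimise. With $k$
seats, taking the better of approval voting and any efficient PJR$^+$ rule gives
threshold at most $\min\{1,2k\tau^*\}$. Unless $\mathrm P=\mathrm{NP}$, the
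factor $2k$ cannot be replaced by $k^{1-\varepsilon}$, and the bound $1$ cannot
be replaced by $1-\varepsilon$ even when $\tau^*\leq k^{-1+\varepsilon}$. For
polynomially many candidates and fixed $0<\gamma<1$, allowing $\gamma k\ln k$
seats reduces the best exponent of the ratio to exactly $1-\gamma$, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

It remains open whether the term $\log m$ can be removed, and whether the
reduction for $\gamma>0$ can be made deterministic. Our hard elections have no
geometric structure, so better guarantees without extra seats may be possible
for interval or Euclidean preferences.

\end{document}
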